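## MAXIMAL SIGMA-CYCLICALLY MONOTONE OPERATORS WITH COUNTABLE DOMAIN

Claude

*Autonomous unpublished manuscript*

A maximal $\sigma$-cyclically monotone operator in $R^2$ is constructed whose domain is exactly the set of rational points of the unit circle. It follows that every Banach space of dimension at least two carries a maximal $\sigma$-cyclically monotone operator with countably infinite domain. Each such space also carries a $\sigma$-cyclically monotone operator that has no maximal $\sigma$-cyclically monotone extension. Neither phenomenon occurs for densely defined operators: in any Banach space, these are $\sigma$-cyclically monotone exactly when they are contained in the subdifferential of a continuous real-valued convex function.

### 1. INTRODUCTION AND PREREQUISITES

Rockafellar [9] proved that every cyclically monotone operator extends to the subdifferential of a lower semicontinuous (lsc) convex function, and that these subdifferentials are the maximal cyclically monotone operators. In [5], Daniilidis strengthened cyclic monotonicity by admitting infinite cycles which converge to their starting point. He showed that the resulting property, $\sigma$-cyclic monotonicity, is automatic for cyclically monotone operators in three cases:

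- in $R$;
- in $R^n$, if the domain is dense;
- in a Banach space, if the domain is dense and the operator has a locally bounded selection.

He also showed that it can fail in $R^2$, and for a densely defined operator in $\ell^2$. In the three positive cases, Rockafellar's description of maximality carries over: maximal $\sigma$-cyclically monotone extensions exist, and they are subdifferentials.

We examine how far these results extend. For densely defined operators we show that the sufficient condition of [5] is also necessary (Proposition 4). Without density, the description of maximality fails in every dimension greater than one. Maximal extensions need not exist, and maximal operators can be very far from subdifferentials. Our main result (Theorem 5) is an explicit maximal $\sigma$-cyclically monotone operator in the plane whose domain consists of the rational points of the unit circle. This domain is countable, although its convex hull contains the open unit disc. By contrast, the domain of a subdifferential in $R^n$ contains the interior of its own convex hull. Apart from a single point, no domain of smaller cardinality is possible (Proposition 7).

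The closest earlier examples known to us concern $3$-cyclic monotonicity, which is weaker than cyclic monotonicity. Bartz, Bauschke, Borwein, Reich and Wang [1] found a maximal $3$-cyclically monotone operator that is not maximal monotone. Bauschke and Wang [2] gave an explicit one whose domain is the boundary of a square, and further examples appear in [3]. Our operator has proper cyclically monotone extensions, so its maximality has to come from infinite cycles. The conjecture that closes [5] concerns full subdifferentials and is not treated here.

Throughout, $X\neq\{0\}$ is a real Banach space. An operator $T:X\to2^{X^*}$ is identified with its graph, which is assumed nonempty. A *potential* of $T$ is a proper lsc convex function $f$ with $T\subseteq\partial f$. If $x_k^*\in\partial f(x_k)$ for $k=0,\dots,n$, then

$$\sum_{k=0}^n x_k^*(x_{k+1}-x_k)\le f(x_{n+1})-f(x_0).\tag{1}$$

We identify $R^2$ with the complex plane and write $\langle z,w\rangle=\operatorname{Re}(\bar zw)$ and $\det(z,w)=\operatorname{Im}(\bar zw)$. Let $B$ be the closed unit disc, and let $D$ be the set of points of the unit circle with rational coordinates. For $\zeta\ne0$ put $[\zeta]=\zeta^2/|\zeta|^2$. Each point of $D$ equals $[\zeta]$ for a *primitive* vector $\zeta$ (one with coprime integer coordinates), which is unique up to sign.

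We shall use the Farey tessellation of the disc. Let $E$ be the smallest set of pairs that contains the two *roots* $(1,i)$ and $(i,-1)$ and that contains, with each $e=(\alpha,\beta)$, its *children*

$$e^-=(\alpha,\alpha+\beta),\qquad e^+=(\alpha+\beta,\beta).$$

We count $e$ among its own ancestors and descendants. Always $\det(\alpha,\beta)=1$ and $\langle\alpha,\beta\rangle\ge0$, and $\langle\alpha,\beta\rangle\ge1$ unless $e$ is a root. Set

$$a_e=[\alpha],\qquad b_e=[\beta],\qquad m_e=[\alpha+\beta],\qquad o_e=[\alpha-\beta].$$

We omit the subscript when $e$ is clear. Let $I_e$ be the open arc running anticlockwise from $a_e$ to $b_e$, and let $\Delta_e$ be the closed triangle with vertices $a_e,m_e,b_e$. We call $a_e$ and $b_e$ *neighbours*. The following facts are classical consequences of the Euclidean algorithm; see [4, 6].

**(F1)** The points of $D\cap\overline{I_e}$ are the points $[j\alpha+k\beta]$ with $j,k\ge0$ coprime. These vectors are primitive, and $|j\alpha+k\beta|^2\ge j^2|\alpha|^2+k^2|\beta|^2$. Every point of $D\cap I_e$ is $m_{e'}$ for some descendant $e'$ of $e$.

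**(F2)** The triangles $\Delta_e$ have disjoint interiors and union $D\cup\operatorname{int}B$, and they form a locally finite family in $\operatorname{int}B$. Their sides are the chords $[a_e,b_e]$. This chord is shared by $\Delta_e$ and one other triangle, whose third vertex is $o_e$.

**(F3)** Each $r\in D$ is $b_e$ for some $e$ and $a_{e'}$ for some $e'$. Its neighbours accumulate at $r$ from both sides, and every segment in $B$ issuing from $r$ begins in a triangle with vertex $r$.

### 2. MAIN RESULTS

The first part of the following definition is taken from [5].

DEFINITION 1: An operator $T$ is *$\sigma$-cyclically monotone* if every sequence $(x_k,x_k^*)_{k\ge0}$ in $T$ with $x_k\to x_0$ satisfies

$$\limsup_{n\to\infty}\sum_{k=0}^n x_k^*(x_{k+1}-x_k)\le0.\tag{2}$$

It is *maximal $\sigma$-cyclically monotone* if, in addition, no $\sigma$-cyclically monotone operator contains it properly.

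Requiring (2) only when $x_k=x_0$ for all large $k$ gives cyclic monotonicity. Hence $\sigma$-cyclically monotone operators are cyclically monotone, and in particular monotone. We need two known results.

THEOREM 2. (Rockafellar [9]) *An operator is cyclically monotone exactly when it has a potential. The maximal cyclically monotone operators are the subdifferentials of proper lsc convex functions.*

PROPOSITION 3. (Daniilidis [5])

(a) *If $T$ has a potential whose restriction to $\operatorname{dom}(T)$ is continuous at $x_0$, then (2) holds for all sequences in $T$ that start at and converge to $x_0$.*

(b) *Monotone operators in $R$ are $\sigma$-cyclically monotone.*

(c) *A densely defined cyclically monotone operator $T$ is $\sigma$-cyclically monotone if it has a locally bounded selection. This means that each point of $X$ has a neighbourhood $U$ such that $\operatorname{dist}(0,T(\cdot))$ is bounded on $U\cap\operatorname{dom}(T)$.*

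Part (a) is the argument of [5, Proposition 4] and is immediate from (1). It will matter that the potential may depend on $x_0$.

We first show that (c) cannot be improved.

PROPOSITION 4. *For a densely defined operator $T$ on $X$ the following are equivalent:*

(i) *$T$ is $\sigma$-cyclically monotone;*

(ii) *$T\subseteq\partial f$ for a continuous convex function $f:X\to R$;*

(iii) *$T$ is cyclically monotone and has a locally bounded selection.*

*In that case $\partial f$ is the only maximal $\sigma$-cyclically monotone extension of $T$.*

PROOF: The subdifferential of a continuous convex function is locally bounded, so (ii) implies (iii). By Proposition 3(c), (iii) implies (i).

Assume (i) and fix $(x_0,x_0^*)\in T$. Adding a fixed functional to $T$ affects neither (i) nor (ii), so we may suppose that $x_0^*\ne0$. Let $f$ be a potential. If $f$ is bounded above on some ball, then its domain is a dense convex set with nonempty interior. Hence the domain is $X$ and (ii) holds.

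Suppose instead that $f$ is unbounded above on every ball. By density and lower semicontinuity, it is then unbounded above on $U\cap\operatorname{dom}(T)$ for every nonempty open set $U$. We show that for every such $U$ and every $\varepsilon>0$ there is $(x,x^*)\in T$ with $x\in U$ and

$$\{y:\ x^*(y-x)>0,\ \|y-x_0\|<\varepsilon\}\ne\emptyset.\tag{3}$$

Choose $z\in U$ and $(z_k,z_k^*)\in T$ with $z_k\to z$ and $f(z_k)\to+\infty$. For each $y\in\operatorname{dom}(f)$ and all large $k$,

$$z_k^*(y-z_k)\le f(y)-f(z_k)<0.$$

Thus $\nu_k=z_k^*/\|z_k^*\|$ is eventually defined, and $\limsup_k\nu_k(y-z_k)\le0$. By density this last inequality holds for all $y\in X$. Taking $y=2z-x_0$ gives $\liminf_k\nu_k(x_0-z_k)\ge0$. Since $\|\nu_k\|=1$, the pair $(z_k,z_k^*)$ satisfies (3) for large $k$.

Now define recursively the open sets

$$U_{n+1}=\{y:\ x_n^*(y-x_n)>0,\ \|y-x_0\|<1/(n+1)\}.$$

The set $U_1$ is nonempty because $x_0^*\neq0$. For $n\ge1$ we use (3) to choose $(x_n,x_n^*)\in T$ with $x_n\in U_n$ and $U_{n+1}\ne\emptyset$. Then $x_n\to x_0$ and every term in (2) is positive. This contradicts (i), so (ii) holds.

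Finally, $\partial f$ is $\sigma$-cyclically monotone by Proposition 3(a). A standard argument (compare [7]) shows that it contains every pair $(z,w)$ of every monotone extension of $T$. Indeed, fix $h\in X$ and $t>0$, and take $(y_k,y_k^*)\in T$ with $y_k\to z+th$. The $y_k^*$ are bounded, so monotonicity gives

$$w(h)\le\liminf_k y_k^*(h)\le\frac{f(z+2th)-f(z+th)}t.$$

Letting $t\searrow0$ yields $w(h)\le f'(z;h)$. Hence $w\in\partial f(z)$. □

Without density, maximal extensions may fail to exist.

EXAMPLE. Let $\varphi(s,t)=t^2/s$ for $s>0$, let $\varphi(0,0)=0$, and let $\varphi=+\infty$ elsewhere. This function is lsc and sublinear, and it is shown in [5] that $\partial\varphi$ is not $\sigma$-cyclically monotone. By sublinearity, $\varphi$ is the support function of $\partial\varphi(0)$, and

$$v\in\partial\varphi(x)\ \Longrightarrow\ v\in\partial\varphi(0)\ \text{ and }\ \langle v,x\rangle=\varphi(x).\tag{4}$$

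Let $T_0$ be the restriction of $\partial\varphi$ to $\{0\}\cup\{s\ge1\}$. It is $\sigma$-cyclically monotone by Proposition 3(a). We show that it has no maximal $\sigma$-cyclically monotone extension.

Let $g$ be a potential of $T_0$ with $g(0)=0$. The subgradients at $0$ give $g\ge\varphi$. Those at points of $\{s\ge1\}$, together with (4), give $g\le\varphi$ on that set. Convexity extends this inequality to $\{s>0\}$, so $g=\varphi$. Consequently every $\sigma$-cyclically monotone extension $S$ of $T_0$ is a proper subset of $\partial\varphi$, and it omits some pair $(z,\nabla\varphi(z))$ with $z\ne0$.

Add this pair to $S$, and consider a sequence in the enlarged operator with $x_k\to x_0$. If $x_0\ne0$, then $\varphi$ is continuous at $x_0$ and (2) holds. If $x_0=0$, choose $N\geq1$ with $x_k\ne z$ for all $k\ge N$, and replace the first $N$ pairs by the single pair $(0,x_N^*)$. By (4) the new sequence lies in $S$. By (1) and (4) the upper limit in (2) has not decreased, so (2) holds for the original sequence as well. Hence $S$ is not maximal.

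We come to the main construction.

THEOREM 5. *There is a maximal $\sigma$-cyclically monotone operator $T:R^2\to2^{R^2}$ with $\operatorname{dom}(T)=D$. Moreover:*

(i) *$T=\bigcap_{r\in D}\partial f_r$ for lsc convex functions $f_r$, no two of which differ by a constant on $D$. In particular, $T$ has closed graph.*

(ii) *For every potential $u$ of $T$, the points of continuity of $u|_D$ form a nowhere dense subset of $D$.*

PROOF: We build a convex function $F$ whose boundary values jump at every point of $D$. For each $r$ we then remove the jump at $r$ without losing convexity. The resulting functions $f_r$ will give $\sigma$-cyclic monotonicity. Maximality will follow because many infinite cycles give equality in (2).

For $r=[\zeta]\in D$ with $\zeta$ primitive, put $\kappa(r)=|\zeta|^{-3}$. Note that $\kappa(\pm1)=1$. Take arguments in $[0,2\pi)$, and divide the circle into the two halves $0\le\arg x<\pi$ and $\pi\le\arg x<2\pi$. For $x,y\in D$ define

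$$d(x,y)=\begin{cases}0&\text{if $x,y$ are in the same half and }\arg x\le\arg y,\\ \kappa(x)&\text{if $x,y$ are in the same half and }\arg y<\arg x,\\ 1&\text{if $x,y$ are in different halves.}\end{cases}$$

For every $e\in E$, the value $d(a,b)$ is $1$ if $b=\pm1$ and is $0$ otherwise. Furthermore,

$$d(a,m)=0,\qquad d(m,b)=d(a,b)\le\kappa(b),\qquad d(b,a)=d(b,m)=\kappa(b).\tag{5}$$

We also have

$$d(r,y)\le d(r,x)+d(x,y)\quad\text{for all $r\in D$ and all neighbours }x,y.\tag{6}$$

To check this, let $\{x,y\}=\{a_e,b_e\}$. If $b=\pm1$, then $d(x,y)=1$ and (6) is clear. Otherwise $d(r,a)-d(r,b)$ equals $\kappa(r)$ for $r\in I_e\cup\{b\}$ and equals $0$ for all other $r$. By (F1) it therefore lies in $[0,\kappa(b)]$, which gives (6) in both directions.

For $e=(\alpha,\beta)\in E$ define

$$\ell_e(z)=\tfrac12\big(\langle\alpha\beta,z\rangle-\langle\alpha,\beta\rangle\big),\qquad \omega_e=\frac2{|\beta|}+\frac1{|\alpha-\beta|}\le3,$$

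where $\alpha\beta$ is the complex product. The formula for a product of two sines gives

$$|\zeta|^2\ell_e([\zeta])=\det(\alpha,\zeta)\det(\zeta,\beta)=jk\qquad\text{for }\zeta=j\alpha+k\beta\neq0,\ \ j,k\in R.\tag{7}$$

So the affine function $\ell_e$ vanishes on $[a_e,b_e]$ and is positive on $I_e$. Write $\ell_e^+=\max(\ell_e,0)$ and set

$$F=\sum_{e\in E}\omega_e\ell_e^+\qquad\text{on }D\cup\operatorname{int}B.$$

On $\Delta_e$, the function $F$ is the finite sum of $\omega_{e'}\ell_{e'}$ over the ancestors $e'$ of $e$. For $r\in D$, let $f_r$ be the function on $D\cup\operatorname{int}B$ that is affine on every triangle and satisfies

$$f_r(y)=F(y)-d(r,y)\qquad(y\in D).$$

CLAIM 1. Each $f_r$ extends to an lsc convex function on $R^2$ that equals $+\infty$ outside $B$.

PROOF: For $e=(\alpha,\beta)$ and a function $u$ on $D$, put

$$Q_e(u)=|\alpha+\beta|^2u(m)+|\alpha-\beta|^2u(o)-2|\alpha|^2u(a)-2|\beta|^2u(b).$$

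If $u$ is affine, then $\zeta\mapsto|\zeta|^2u([\zeta])$ is a quadratic form, and $Q_e(u)=0$ by the parallelogram law. (This is the rule behind Conway's topograph [4].) In general, therefore,

$$Q_e(u)=|\alpha+\beta|^2\big(u(m)-L(m)\big),$$

where $L$ is the affine function that agrees with $u$ at $a,b,o$. Thus a function that is affine on each triangle is convex across $[a,b]$ exactly when $Q_e\ge0$.

Let $h=-d(r,\cdot)$. The points $m,o,b$ are neighbours of $a$, so (5) and (6) give

$$\begin{aligned}Q_e(h)&=|\alpha+\beta|^2\big(h(m)-h(a)\big)+|\alpha-\beta|^2\big(h(o)-h(a)\big)+2|\beta|^2\big(h(a)-h(b)\big)\\&\ge-|\alpha-\beta|^2d(a,o)-2/|\beta|.\end{aligned}\tag{8}$$

Suppose that $e$ is a child of $p\in E$.

- If $e=p^-$, then $(a,o)=(a_p,b_p)$, and $d(a,o)\le\kappa(o)$ by (5).
- If $e=p^+$, then $(a,o)=(m_p,a_p)$, and $d(a,o)=\kappa(a)\le\kappa(o)$ by (F1).

In both cases (8) gives $Q_e(h)\ge-\omega_e$. On the other hand, $Q_e(\ell_e^+)=1$ by (7), and every other term of $F$ is affine on the quadrilateral with vertices $a,m,b,o$. Hence $Q_e(F)=\omega_e$ and $Q_e(f_r)\ge0$.

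If $e$ is a root, then (8) gives $Q_e(h)\ge-4$. Both roots have the chord $[-1,1]$, so $Q_e(F)=2\omega_e>4$. Again $Q_e(f_r)\ge0$.

By (F2), $f_r$ is locally convex, and hence convex, on $\operatorname{int}B$. Each of its affine pieces is a minorant on $\operatorname{int}B$, and also on $D$ by continuity within triangles. The supremum of these pieces on $B$, with the value $+\infty$ outside $B$, is the required extension. □

We keep the notation $f_r$ for this extension.

CLAIM 2. The restriction $f_r|_D$ is continuous at $r$.

PROOF: Let $e=(\alpha,\beta)$ and $x=[j\alpha+k\beta]$, with $j,k\ge0$ coprime. Then

$$\Sigma_e(x):=\sum_{e'\text{ descendant of }e}\ell_{e'}^+(x)=\frac{j^2+jk+k^2-1}{2|j\alpha+k\beta|^2}.\tag{9}$$

Indeed, the polynomial $P(j,k)=(j^2+jk+k^2-1)/2$ vanishes at $(1,0)$ and $(0,1)$, and

$$P(j,k)=jk+P(j-k,k)=jk+P(j,k-j).$$

The vector $j\alpha+k\beta$ has coordinates $(j-k,k)$ in the basis $e^-$ and $(j,k-j)$ in the basis $e^+$. So (9) follows from (7) by induction on $j+k$.

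From (9) and (F1) we obtain

$$\Sigma_e(x)\le\frac1{\min(|\alpha|,|\beta|)^2},\qquad\lim_{x\to b_e}\Sigma_e(x)=\frac1{2|\beta|^2},\qquad\lim_{x\to a_e}\Sigma_e(x)=\frac1{2|\alpha|^2},\tag{10}$$

where the limits are taken within $D\cap I_e$.

Choose $e=(\alpha,\beta)$ with $b_e=r$, and put $e_n=(\alpha+n\beta,\beta)$. Fix $N$ and let $x\to r$ in $D\cap I_{e_N}$. The nonzero terms of $F(x)$ are of three kinds.

1. The proper ancestors of $e_N$ contribute a fixed finite sum, which tends to $F(r)$.
2. The pairs $e_n$ with $n\ge N$ contribute at most $\Sigma_{e_N}(x)\sup_{n\ge N}\omega_{e_n}$.
3. The remaining terms come from descendants of a single $e_n^-$, where $n\to\infty$ as $x\to r$. By (10) they contribute at most $3/|\alpha+n\beta|^2$, which tends to $0$.

Now $\omega_{e_n}\to2/|\beta|$. Using (10) and letting $N\to\infty$, we find

$$\limsup_{x\to r,\ x\in D\cap I_e}F(x)\le F(r)+\kappa(r).$$

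For these $x$ we have $d(r,x)=\kappa(r)$, so $\limsup f_r(x)\le f_r(r)$ from this side.

For the other side, choose $e=(\alpha,\beta)$ with $a_e=r$. Repeat the argument with the pairs $e_n=(\alpha,\beta+n\alpha)$ and their children $e_n^+$. This time $\omega_{e_n}\to0$, so $\limsup F(x)\le F(r)$, and again $\limsup f_r(x)\le f_r(r)$. Lower semicontinuity completes the proof. □

We now define

$$T(x)=\partial f_x(x)\quad(x\in D),\qquad T(x)=\emptyset\quad(x\notin D).$$

The set $T(x)$ contains the gradient of $f_x$ on any triangle with vertex $x$, so $\operatorname{dom}(T)=D$. For $x,y\in D$ put

$$c(x,y)=f_x(y)-f_x(x)=F(y)-F(x)-d(x,y).$$

If $x$ and $y$ are neighbours, one of these gradients $v\in T(x)$ satisfies $\langle v,y-x\rangle=c(x,y)$.

CLAIM 3. Let $x\in D$. Then $v\in T(x)$ exactly when $\langle v,y-x\rangle\le c(x,y)$ for all neighbours $y$ of $x$. In that case $v\in\partial f_r(x)$ for every $r\in D$.

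PROOF: The inequalities are clearly necessary. Conversely, assume them and fix $r$. By (6), $c(x,y)\le f_r(y)-f_r(x)$ for every neighbour $y$. Hence $\langle v,y-x\rangle\le f_r(y)-f_r(x)$ for all $y$ in every triangle with vertex $x$. By (F3) and convexity this extends to all $y\in B$, so $v\in\partial f_r(x)$. Taking $r=x$ gives $v\in T(x)$. □

Every $f_r$ is thus a potential of $T$. Claim 2 and Proposition 3(a) show that $T$ is $\sigma$-cyclically monotone.

To prove maximality, note that (5) gives, for every $e\in E$,

$$c(a,m)+c(m,b)=c(a,b),\tag{11}$$

$$c(b,a)+c(a,m)=c(b,m),\tag{12}$$

$$c(a,b)+c(b,a)<0.\tag{13}$$

A *tight loop based at $x_0$* is a sequence $(x_k)_{k\ge0}$ in $D$ such that $x_k\to x_0$, consecutive terms are neighbours, and $\sum_{k\ge0}c(x_k,x_{k+1})=0$. Its *steps* are the ordered pairs $(x_k,x_{k+1})$.

CLAIM 4. Every ordered pair of neighbours is a step of a tight loop. For each $e\in E$, the loop can be based at $b_e$ if the pair is $(b_e,a_e)$, or if it is $(a_{e'},b_{e'})$ for a descendant $e'$ of $e^-$.

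PROOF: For $e=(\alpha,\beta)$ consider the sequence

$$b_e,\ [\alpha],\ [\alpha+\beta],\ [\alpha+2\beta],\ \dots$$

It converges to $b_e$. By (12) its partial sums are $c(b_e,[\alpha+n\beta])$, and these tend to $0$ by Claim 2. So it is a tight loop. Its first two steps are $(b_e,a_e)$ and $(a_{e^-},b_{e^-})$.

By (11), a step $(a_p,b_p)$ of a tight loop can be replaced by the two steps $(a_{p^-},b_{p^-})$ and $(a_{p^+},b_{p^+})$. The result is a tight loop with the same base. Repeating this replacement proves the second assertion.

Finally, the pair $(a,b)$ of either root is the pair $(b,a)$ of the other root, so it is a step of a tight loop. The same replacement then reaches $(a_p,b_p)$ for every $p\in E$. □

Let $S\supseteq T$ be $\sigma$-cyclically monotone, and let $(z,w)\in S$. Take any triangle $\Delta$ of the tessellation and any vertex $x$ of $\Delta$, and let $v$ be the gradient of $f_x$ on $\Delta$. We show that

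$$\langle w-v,y-z\rangle\le0\qquad\text{for all }y\in\Delta.\tag{14}$$

It suffices to treat the vertices. For $y=x$ this is monotonicity. For another vertex $y$, take a tight loop with the step $(x,y)$. Choose $x_k^*\in T(x_k)$ with $\langle x_k^*,x_{k+1}-x_k\rangle=c(x_k,x_{k+1})$, using $v$ at that step. Now insert the pair $(z,w)$ between $x$ and $y$. The sums in (2) then converge to

$$\langle v,z-x\rangle+\langle w,y-z\rangle-\langle v,y-x\rangle=\langle w-v,y-z\rangle,$$

and (14) follows.

Next, $T(x)+\lambda x\subseteq T(x)$ for $x\in D$ and $\lambda\ge0$. Monotonicity therefore gives $\langle x,z\rangle\le1$ for all $x\in D$, so $z\in B$. There are three cases.

*Case 1: $|z|<1$.* Choose a triangle $\Delta$ containing $z$. At least two of its vertices, say $x$ and $y$, have positive barycentric weight in $z$. The barycentric average of the left side of (14) over the three vertices is zero. So equality holds in (14) at both $x$ and $y$, and

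$$\langle w,y-x\rangle=\langle v,y-x\rangle=c(x,y).$$

Exchanging the roles of $x$ and $y$ gives $\langle w,x-y\rangle=c(y,x)$. Adding the two equalities contradicts (13).

*Case 2: $|z|=1$ and $z\notin D$.* The pairs $e$ with $z\in I_e$ form an infinite line of descent $e_n=(\alpha_n,\beta_n)$, $n\ge0$, starting at a root. Their arcs shrink to $z$. For large $n$ we thus have $b_{e_n}\ne\pm1$, so that $f_{a_{e_n}}=F$ on $\Delta_{e_n}$. The gradient there is

$$v_n=\tfrac12\sum_{k=0}^n\omega_{e_k}\alpha_k\beta_k.$$

Since $\ell_{e_k}(z)>0$, we have $\langle\alpha_k\beta_k,z\rangle>\langle\alpha_k,\beta_k\rangle\ge0$. For $k\ge1$, moreover,

$$|\beta_k|^2\le|\alpha_k|^2|\beta_k|^2=1+\langle\alpha_k,\beta_k\rangle^2\le2\langle\alpha_k,\beta_k\rangle^2.$$

As $\omega_{e_k}\ge2/|\beta_k|$, it follows that $\langle v_n,z\rangle\ge n/\sqrt2$. The chord $[a_{e_n},b_{e_n}]$ contains a point $tz$ with $0\le t<1$. Taking $y=tz$ in (14) gives $\langle w,z\rangle\ge n/\sqrt2$ for all large $n$, which is impossible.

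*Case 3: $z\in D$.* Taking $x=z$ in (14) gives $\langle w,y-z\rangle\le c(z,y)$ for every neighbour $y$ of $z$. By Claim 3, $w\in T(z)$.

Thus $S=T$, and $T$ is maximal.

For (i), let $(z,w)\in\bigcap_r\partial f_r$. Then $z\in B$, and (14) holds by monotonicity of $\partial f_x$. The three cases above show that $(z,w)\in T$. The opposite inclusion is in Claim 3. For $r\ne s$, the values of $f_r-f_s$ at $r$ and at $s$ differ by $d(r,s)+d(s,r)>0$.

For (ii), let $u$ be a potential of $T$, and let $Z$ be the set of continuity points of $u|_D$. For all neighbours $x,y$,

$$u(y)-u(x)-c(x,y)\ge0.\tag{15}$$

Along a tight loop based at a point of $Z$, the left sides of (15) add up to zero. Hence equality holds at each step of such a loop.

Suppose that $b_e\in Z$ and $s\in D\cap I_{e^-}$. By (F1), $s=m_p$ for a descendant $p$ of $e^-$. Thus $s=b_{e'}$, where $e'=p^-$. By Claim 4, equality holds in (15) for the step $(a_{e'},s)$. If $s$ belonged to $Z$, equality would also hold for $(s,a_{e'})$, contradicting (13). So $I_{e^-}$ misses $Z$. Replacing $e$ repeatedly by $e^+$ gives arcs that miss $Z$ in every neighbourhood of $b_e$. By (F3) this applies to every point of $Z$, so $Z$ is nowhere dense. □

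Both planar examples pass to all larger spaces, so the threshold in the dimension is exact.

COROLLARY 6. *If $\dim X=1$, every $\sigma$-cyclically monotone operator has a maximal $\sigma$-cyclically monotone extension, and every such extension is a subdifferential. If $\dim X\ge2$, both assertions fail, and $X$ carries a maximal $\sigma$-cyclically monotone operator whose domain is a countable dense subset of an ellipse.*

PROOF: The first statement follows from Theorem 2 and Proposition 3(b).

For the second, fix an injective linear map $J:R^2\to X$. Its adjoint $J^*$ is onto. For an operator $A$ in $R^2$ put

$$\widehat A=\{(Jx,x^*):\ J^*x^*\in A(x)\}.$$

This operation preserves proper inclusions and cyclic monotonicity. Also, $\widehat A$ is $\sigma$-cyclically monotone exactly when $A$ is.

Let $S\supseteq\widehat A$ be $\sigma$-cyclically monotone. The values of $\widehat A$ are invariant under translation by $\ker J^*$, so monotonicity forces $\operatorname{dom}(S)\subseteq J(R^2)$. The operator

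$$A'=\{(x,J^*x^*):\ (Jx,x^*)\in S\}$$

is then a $\sigma$-cyclically monotone extension of $A$, and $S\subseteq\widehat{A'}$.

If $A$ is the operator $T$ of Theorem 5, then $A'=T$ and $S=\widehat T$. Thus $\widehat T$ is maximal, with domain $J(D)$. It is not a subdifferential, since it is properly contained in the cyclically monotone operator $\widehat{\partial f_1}$.

If $A$ is the operator $T_0$ of the Example and $S$ were maximal, then we would have $S=\widehat{A'}$. The operator $A'$ would then be a maximal extension of $T_0$, and no such extension exists. □

We end with two lower bounds on the size of a maximal operator.

PROPOSITION 7. *Let $T$ be a maximal $\sigma$-cyclically monotone operator on $X$. Then $\operatorname{dom}(T)$ is either a single point or infinite. If $X$ is finite dimensional, the graph of $T$ is uncountable.*

PROOF: Let $f$ be a potential, and let $K$ be the convex hull of $\operatorname{dom}(T)$.

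Suppose that $\operatorname{dom}(T)$ is finite. Then $K$ is a polytope, so $f|_K$ is continuous [8, Theorems 10.2 and 20.5]. Let $g=f$ on $K$ and $g=+\infty$ elsewhere. By Proposition 3(a), $\partial g$ is a $\sigma$-cyclically monotone extension of $T$, so it equals $T$. Its domain contains the relative interior of $K$. Therefore $K$ is a single point.

Now let $X$ be finite dimensional. Suppose that some $x\in\operatorname{dom}(T)$ lies on the boundary of $K$, and take a nonzero outer normal $\nu$ to $K$ at $x$. Adding nonnegative multiples of $\nu$ to elements of $T(x)$ does not increase any term of (2). By maximality, $T(x)$ contains a half-line.

Otherwise $\operatorname{dom}(T)\subseteq\operatorname{int}K$. The restriction of $\partial f$ to this open set is $\sigma$-cyclically monotone by Proposition 3(a), so it equals $T$. In either case the graph is uncountable. □

FINAL CONCLUSION. The operator of Theorem 5 lives in the least possible dimension, and its domain has the least possible cardinality greater than one. It also shows that maximal $\sigma$-cyclic monotonicity need not provide a potential that is continuous on any nonempty relatively open part of the domain. The second bound in Proposition 7 depends on supporting hyperplanes. We do not know whether a maximal $\sigma$-cyclically monotone operator in $\ell^2$ can have a countable graph.
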